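# How Many Executions Does a Stochastic Derivative Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic derivative of Arya, Schauer, Schäfer and Rackauckas differentiates a discrete random program by following alternative paths that begin at its random draws. With $n$ draws, following every path takes order $n$ executions, while pruning to one path can multiply the variance by a factor of order $n$. We ask how many executions are needed to recover the unpruned variance, defined as the average of the variances of the left and right derivatives. We treat a scalar parameter and programs with at most $n$ Bernoulli draws, whose outcomes may be used in any way. The answer depends on the *speed* of a draw, the absolute derivative of its log-odds. If speeds are nonrandom and have polynomially bounded ratios, $O(\log n)$ executions suffice for an unbiased estimator, and this order is optimal among black-box estimators. If speeds depend arbitrarily on the state but stay within a fixed factor $K$, then $O(n^{\gamma}\log n)$ executions suffice, where $\gamma<1$ and $\gamma\to0$ as $K\to1$. If the state can switch speeds off, every black-box estimator needs at least $n^{1/8-o(1)}$ executions in the worst case.

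## 1 Introduction

Automatic differentiation (AD) of a stochastic program $X(p)$ should produce an estimate of $\frac{d}{dp}\mathbb E[X(p)]$ at little more than the cost of running the program. For discrete randomness, Arya et al. [1] obtain such an estimate from a weighted sum over alternative paths. Each path changes one draw and then stays coupled to the original, or *primal*, execution. To keep the cost constant, they *prune* the sum to one randomly chosen term.

Pruning can discard much of the benefit of coupling. Their example is $B_1+2B_2$, with independent $B_i\sim\operatorname{Bin}(n,p)$. The full sum has variance of order $n$, while the pruned sum has variance of order $n^2$. Closing this gap by repetition costs as much as following every path. They leave the improvement of pruning as an open problem. How many executions does it take to recover the variance of the full sum, without knowing anything about how the program uses its draws?

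Write $V$ for the average of the variances of the left and right unpruned derivatives. We say that an estimator *matches* $V$ if its mean squared error is at most $V$. For a scalar parameter and at most $n$ Bernoulli draws, we prove the following.

- **Nonrandom speeds cost $\Theta(\log n)$.** When the speeds are nonrandom and have polynomially bounded ratios, an unbiased estimator matches $V$ with $O(\log n)$ executions (Theorem 3.1). Conversely, a black-box estimator with $m\le c\log n$ executions loses a factor $\Omega(n^{1/(128m)})$ on some program of independent coins (Theorem 3.3).
- **Comparable speeds have sublinear cost.** When state-dependent speeds stay within a fixed factor $K$, an unbiased estimator matches $V$ with $O(n^\gamma\log n)$ executions, where $\gamma=\min\{14(K-1),\,1-1/(7K)\}$ (Theorem 3.2). The speeds need not vary smoothly with the state.
- **General programs have polynomial cost.** When the state decides whether a coin is $\operatorname{Ber}(p)$ or $\operatorname{Ber}(1/2)$, a black-box estimator needs $\Omega(n^{1/8}/\sqrt{\log n})$ executions to match $V$ on all programs, even if bias is allowed (Theorem 3.4).

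Thus no black-box replacement for pruning recovers the unpruned variance at polylogarithmic cost on every program. The upper bounds hold program by program, and all use the same estimator.

### 1.1 Related work

Sums over alternative paths and their randomized versions come from smoothed perturbation analysis [2, 3]. Local expectation gradients [4] and the estimator of Tokui and Sato [5] are related sums, which in general need an evaluation for every draw. GradInf [6] interprets path sampling as probabilistic inference and obtains large empirical gains from inference methods suited to the model. Discrete Stein operators [7] give control variates built from learned surrogates. We know of no published guarantee that matches the unpruned variance for arbitrary output functions with $o(n)$ executions.

The closest query bounds are those of Ron et al. [8], who estimate the total influence of a monotone Boolean function by changing about $\sqrt n$ coordinates at once. They study relative error, and their algorithm relies on monotonicity. Lam et al. [9] study minimax finite differences under smoothness assumptions.

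Our estimator borrows telescoping across scales from multilevel Monte Carlo [10], and pathwise cancellation from its antithetic form [11]. Its analysis uses the Walsh and Efron–Stein decompositions [12]. For state-dependent speeds we adapt the perturbation method of Meyers [13] and the dyadic splitting of triangular sums [14]. The lower bounds use Gaussian priors, as in information-based complexity [15], and random coordinate sampling [16].

## 2 Coupled executions in place of pruning

Throughout, $c$ and $C$ are positive absolute constants that may change between statements, and $\|\cdot\|$ is the $L^2$ norm or the associated operator norm. Execution counts are expectations, and $n\ge2$.

### 2.1 Programs and their unpruned derivatives

**Definition 2.1 (Coin program).** Let $\omega_1,\dots,\omega_n$ be independent uniform seeds on $[0,1]$. Let $\xi$ be any further independent randomness whose law does not depend on $p$. A *coin program* computes
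$$
x_k=\mathbf 1\{\omega_k<q_k\},\qquad q_k=q_k(p;\xi,x_1,\dots,x_{k-1}),\qquad X=F(p;\xi,x_1,\dots,x_n),
$$
where $q_k$ and $F$ are differentiable in $p$. At the parameter of interest, write
$$
\partial_pq_k=\beta_kq_k(1-q_k),\qquad \delta=\partial_pF .
$$
The *speed* of draw $k$ is $v_k=|\beta_k|$. It is a function of $\xi$ and the earlier draws, and may be chosen freely where $q_k\in\{0,1\}$. We assume that the speeds are bounded, that $X,\delta\in L^2$, and that $\partial_p$ may be taken inside the expectation over $\xi$.

The definition permits branches, array lookups and bounded loops. Shorter executions are padded with unused draws.

Let $Y_k$ be the output when $x_k$ is reversed and all other seeds are kept. Put $s_k=\beta_k(x_k-q_k)$, with positive and negative parts $s_k^\pm\ge0$. Summing the Bernoulli rules of [1] over all draws gives the right and left *unpruned derivatives*
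$$
U_+=\delta+\sum_k s_k^-(Y_k-X),\qquad U_-=\delta-\sum_k s_k^+(Y_k-X). \tag{2.1}
$$
Both are unbiased. Indeed, given all seeds but $\omega_k$, the contribution of draw $k$ to either one has the same mean as the score-function term $s_kX$. We set
$$
\bar U=\tfrac12(U_++U_-),\qquad V=\tfrac12(\operatorname{Var}U_++\operatorname{Var}U_-).
$$

Let $\mathbb E_k$ integrate out $\omega_k$, and let $\Delta_k=I-\mathbb E_k$. These are commuting orthogonal projections. Since $\Delta_kX=|x_k-q_k|(X-Y_k)$,
$$
U_--U_+=\sum_kv_k\Delta_kX,\qquad V=\operatorname{Var}\bar U+\tfrac14\Big\|\sum_kv_k\Delta_kX\Big\|^2. \tag{2.2}
$$
For constants $\kappa_k\ge0$ we also have
$$
\Big\|\sum_k\kappa_k\Delta_kX\Big\|^2=\sum_{k,l}\kappa_k\kappa_l\|\Delta_k\Delta_lX\|^2. \tag{2.3}
$$
So when the speeds are nonrandom, $V$ controls the interactions between all pairs of draws. This will let us change many draws in a single execution.

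### 2.2 A balanced estimator

Choose positive constants $\kappa_k$ with $v_k\le\kappa_k$. Rescale the parameter so that $\min_k\kappa_k=1$, and round each $\kappa_k$ up to a power of two. By (2.3), rounding affects the bounds below by a factor of at most four. Let $J=\lceil\log_2\sum_k\kappa_k\rceil$.

We attach three random objects to draw $k$. Given the primal seeds, they are sampled independently for different $k$.

1. A uniform *spare seed* $\omega_k'$. It gives the outcome $x_k'=\mathbf 1\{\omega_k'<q_k\}$, where $q_k$ is the primal probability.
2. A *sign* $\sigma_k\in\{\pm1\}$, with conditional mean $\beta_k(x_k'-x_k)/\kappa_k$.
3. An independent *label*. It equals $(j,i)$ with probability $\pi_{kj}=\kappa_k2^{-j}/8$, for each $i\in\{1,2,3,4\}$ and each *level* $j$ with $\kappa_k\le2^j\le2^J$. With the remaining probability there is no label.

For $A\subseteq[n]$, let $X^A$ be the output when the draws in $A$ use their spare seeds, and let $D_k=X^{\{k\}}-X$. We select the sets $A$ using the polynomial
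$$
R=(a+b)(c_1+c_2+c_3+c_4)-ab\big[(c_1+c_2)(c_3+c_4)-c_1c_2-c_3c_4\big]. \tag{2.4}
$$
For a stage $0\le j<J$ and an orientation $\tau\in\{\pm1\}$, its variables stand for six disjoint blocks of draws:

- $c_i$ contains the draws with label $(j,i)$ and sign $\tau$;
- $a$ contains the draws with label $(j+1,1)$ or $(j+1,2)$, sign $-\tau$, and $\kappa_k\le2^j$;
- $b$ is defined like $a$, with labels $(j+1,3)$ and $(j+1,4)$.

Expand $R$ into its 14 monomials. Replace each monomial by $X^A$, where $A$ is the union of its blocks, and keep its coefficient. Call the result $R_j^\tau$.

**Definition 2.2 (Balanced estimator).** The balanced estimator is $G=\delta+P+B$, where
$$
P=2^J\sum_{k\text{ at level }J}\sigma_kD_k,\qquad B=\sum_{j=0}^{J-1}2^j\,(R_j^+-R_j^-). \tag{2.5}
$$

The term $P$ is a pruned derivative, which keeps at most half a path on average. The term $B$ is a control variate for it. Every monomial of $R$ has as many factors from $\{a,b\}$ as from $\{c_1,\dots,c_4\}$. Its set $A$ is therefore independent of the signs and seeds, so each execution has the law of the original program. All executions can advance alongside the primal, one draw at a time.

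**Theorem 2.3 (Variance of the balanced estimator).** *For every coin program and all positive constants $\kappa_k\ge v_k$, the estimator $G$ satisfies $\mathbb E[G\mid\xi,\omega]=\bar U$ and*
$$
\operatorname{Var}G\le\operatorname{Var}\bar U+C\Big\|\sum_k\kappa_k\Delta_kX\Big\|^2. \tag{2.6}
$$
*It uses at most $28J+2=O(\log 2\Lambda)$ executions, where $\Lambda=\sum_k\kappa_k/\min_k\kappa_k$.*

*Proof sketch.* If $X$ is additive in the seeds and all $\kappa_k=1$, then (2.5) telescopes to $\sum_{k\text{ at level }0}\sigma_kD_k$. This sum covers about half of all paths. The polynomial $R$ is chosen so that the stages also telescope on interactions of two draws. Interactions of three or more draws contribute errors that are summable over the levels. A symmetry of the spare seeds shows that the dependence of the signs on the state does not affect this calculation. The full proof is in Appendix A.1.

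## 3 The cost of matching the unpruned variance

### 3.1 Nonrandom speeds

**Theorem 3.1 (Logarithmic upper bound).** *Suppose the speeds are positive constants $v_1,\dots,v_n$, and let $\Lambda=\sum_kv_k/\min_kv_k$. Then an unbiased estimator matches $V$ with $O(\log2\Lambda)$ executions. This is $O(\log n)$ when the ratios of the speeds are polynomially bounded.*

*Proof.* Take $\kappa_k=v_k$. By (2.2) and (2.6), $\operatorname{Var}G\le CV$. Average $\lceil C\rceil$ independent copies. ∎

Draws whose speed is identically zero can be absorbed into $\xi$. The probabilities $q_k$ and the signs of the $\beta_k$ may still depend on the state.

### 3.2 State-dependent speeds

When the $v_k$ are random, they need not commute with the projections, and (2.3) no longer applies to $U_--U_+$. We use instead the fact that a speed cannot depend on its own draw or on later ones.

Let $V^*$ be the largest value of $V$ obtained by restricting the sums in (2.1) to a fixed subset of $[n]$. It is much larger than $V$ only if the fluctuations of different groups of paths cancel.

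**Theorem 3.2 (Sublinear upper bound).** *Suppose $\kappa/K\le v_k\le\kappa$ almost surely for all $k$, where $\kappa>0$ and $K\ge1$ are constants. With $\kappa_k=\kappa$, the estimator $G$ uses $O(\log n)$ executions and satisfies both*

*(a)* $\operatorname{Var}G\le CK^2n^{\gamma}\,V$, *where* $\gamma=\min\{14(K-1),\,1-1/(7K)\}$;

*(b)* $\operatorname{Var}G\le CK^2(\log n)^2\,V^*$.

*In particular, an unbiased estimator matches $V$ with $O(K^2n^\gamma\log n)$ executions.*

*Proof sketch.* Let $L=\sum_k\Delta_k$. Up to a constant factor, $\sum_kv_k\Delta_k=L+\rho M$, where $\rho=(K-1)/(K+1)$ and the coefficients of $M$ lie in $[-1,1]$. The order of execution forces $M$ to have norm at most $d$ on functions of degree at most $d$, however irregular these coefficients are. This lets us invert $L+\rho M$ in a norm stronger than the energy norm, which gives (a). For (b), we split the pairs of draws in (2.3) into an earlier and a later group at each dyadic scale. The full proof is in Appendix A.2.

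### 3.3 Lower bounds

A *black-box estimator* may choose any sequence of coin outcomes and run the program on it. It then observes the output, $\delta$, and every $q_k$ and $\beta_k$ along that execution. It may be adaptive, randomized, nonlinear and biased, and all other computation is free. In the programs constructed below, running at another value of $p$ would reveal nothing more.

**Theorem 3.3 (Logarithmic lower bound).** *Consider programs with $n$ independent $\operatorname{Ber}(p)$ coins at $p=1/2$. Suppose a black-box estimator uses at most $m$ executions on each of them, where $1\le m\le c\log n$. Then on some such program with $V>0$, its mean squared error is at least*
$$
c\,n^{1/(128m)}\,V .
$$

Matching $V$ to within any fixed factor thus takes $\Omega(\log n)$ executions, and Theorem 3.1 is sharp. Any constant number of executions loses a power of $n$.

*Proof sketch.* We hide a linear signal in Gaussian noise that has a component at each of order $\log n$ distance scales. The minimum spanning tree of $m$ queries has few edges, so most scales are far from all of its edge lengths. The noise at those scales masks the signal. The full proof is in Appendix A.4.

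**Theorem 3.4 (Polynomial lower bound).** *Consider programs at $p=1/2$ with $n$ coins, each of which is $\operatorname{Ber}(p)$ or $\operatorname{Ber}(1/2)$ according to the earlier outcomes. Suppose a black-box estimator uses at most $m$ executions on each of them, where $1\le m\le cn^{1/8}/\sqrt{\log n}$. Then on some such program with nonconstant output, its mean squared error is at least*
$$
\frac{c\sqrt n}{m^4(\log n)^2}\,\big(V+\operatorname{Var}X\big).
$$

*Proof sketch.* A hash of the early coins selects one block of later coins to depend on $p$. The output contains noise that is very sensitive to the early coins. In $U_\pm$, the paths from the selected block cancel this sensitivity, so $V$ stays small. A few executions cannot reproduce the cancellation. The full proof is in Appendix A.5.

### 3.4 Examples

The upper bounds apply to three examples from [1].

**Two binomials.** Write $B_1+2B_2$ as a sum over $2n$ coins, with fixed $0<p<1$. Every speed is $1/(p(1-p))$, and $V=O(n)$. Theorem 3.1 gives variance $O(n)$ from $O(\log n)$ executions.

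**Stochastic Game of Life.** Let $p$ be the initial density on a board of $n$ cells, and put the update noise of each cell and time step into $\xi$. The speeds are again equal, so $O(\log n)$ executions match $V$ for every time horizon. For a fixed horizon, the terms of (2.1) are bounded and have finite-range dependence, so $V=O(n)$.

**Inhomogeneous random walk.** The walk moves up from position $z\ge0$ with probability $e^{-z/p}$ and runs for $n$ steps from zero, at $p=n$. Its speed is $p^{-1}u/(1-e^{-u})$, where $u=z/p\in[0,1]$. Theorem 3.2 applies with $K=e/(e-1)$.

## 4 Limitations and outlook

The order of the cost is settled for nonrandom speeds with polynomial ratios. For general programs it is at least polynomial, but the exponent remains open between $1/8$ and $1$. For fixed $K>1$, we do not know whether the power of $n$ in Theorem 3.2(a) is necessary.

Our benchmark uses both one-sided derivatives, with seeds shared among all paths. One side alone, another coupling, or further conditional averaging can have smaller variance. Other discrete distributions are covered when expanded into finitely many coins, and $V$ then refers to the expanded program. The lower bounds do not restrict methods that inspect source code.

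The estimator computes one directional derivative and does not provide reverse-mode AD. Our constants are large, and we report no experiments. Replacing (2.4) with a smaller polynomial would be a useful step toward an implementation.

## A Proofs

### A.1 Variance of the balanced estimator

We first record the property of $R$ that makes the stages telescope.

**Lemma A.1.** *Let $\Phi(u,v)=2u+2v-uv$. If at most two of $a,b,c_1,\dots,c_4$ differ from $1$, then*
$$
R=\Phi(c_1c_2,c_3c_4)+2\Phi(a,b)-3 .
$$

*Proof.* Write $a=1+a'$, $b=1+b'$ and $c_i=1+c_i'$. Put
$$
e=\sum_ic_i',\qquad h=(c_1'+c_2')(c_3'+c_4')-c_1'c_2'-c_3'c_4' .
$$
All the polynomials are multilinear, and products of three distinct primed variables vanish. Expanding gives
$$
R=6+2(a'+b'-a'b')+e-h,
$$
$$
\Phi(a,b)=3+a'+b'-a'b',\qquad \Phi(c_1c_2,c_3c_4)=3+e-h .
$$
The identity follows. ∎

*Proof of Theorem 2.3.* There are 28 executions per stage and one primal execution. The expected number of draws at level $J$ is $\sum_k\kappa_k2^{-J}/2\le1/2$. This gives the cost.

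Write $\mathcal F=\sigma(\xi,\omega,\omega',\sigma_1,\dots,\sigma_n)$ and $\mathcal Q=\|\sum_k\kappa_k\Delta_kX\|^2$. By (2.3),
$$
\sum_k\kappa_k^2\|\Delta_kX\|^2\le\mathcal Q. \tag{A.1}
$$

**Step 1: The conditional mean is $\bar U$.**

Fix a monomial at stage $j$ with $r$ factors from $\{a,b\}$, and hence $r$ factors $c_i$. Given $\mathcal F$, its set contains different draws independently. A draw with $\kappa_k>2^j$ is never included. Any other draw is included with probability $r\pi_{kj}$ if $\sigma_k=\tau$, and with probability $2r\pi_{k,j+1}=r\pi_{kj}$ otherwise. We refer to this equality as *balance*.

The conditional law of the set thus depends on neither the signs nor the orientation. Hence $\mathbb E[B\mid\mathcal F]=0$, and
$$
G_0:=\mathbb E[G\mid\mathcal F]=\delta+\tfrac12\sum_k\kappa_k\sigma_kD_k .
$$
Given $(\xi,\omega)$, the summands are independent, and
$$
\mathbb E[\kappa_k\sigma_kD_k\mid\xi,\omega]=\mathbb E[\beta_k(x_k'-x_k)D_k\mid\xi,\omega]=-s_k(Y_k-X).
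$$
By (2.1), $\mathbb E[G_0\mid\xi,\omega]=\bar U$. Since $\mathbb ED_k^2=2\|\Delta_kX\|^2$, (A.1) gives
$$
\operatorname{Var}G\le\operatorname{Var}\bar U+\tfrac12\mathcal Q+\mathbb E\operatorname{Var}(G\mid\mathcal F). \tag{A.2}
$$

**Step 2: The last term of (A.2) is unchanged if the signs are replaced by independent fair signs.**

We have
$$
\operatorname{Var}(G\mid\mathcal F)=\operatorname{Var}(P\mid\mathcal F)+2\,\mathbb E[PB\mid\mathcal F]+\mathbb E[B^2\mid\mathcal F].
$$
The first term does not depend on the signs, because the labels are independent and $\sigma_k^2=1$.

For the second, condition also on draw $k$ having a given label at level $J$. By balance, the inclusions of all other draws have the same law in both orientations, whatever their signs. Reversing $\sigma_k$ exchanges the two orientations' treatment of draw $k$. The conditional mean of $B$ is therefore $\sigma_k$ times a function of $(\xi,\omega,\omega')$. The $k$th term of $P$ contributes another factor $\sigma_k$, so $\mathbb E[PB\mid\mathcal F]$ does not depend on the signs.

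For the third, it suffices to show that the joint law of the seeds of any two monomial executions, given $\xi$, is unchanged. Condition on $\xi$ and on all variables attached to draws before $k$. The law of $(\omega_k,\omega_k',\sigma_k)$ is then invariant under
$$
(\omega_k,\omega_k',\sigma_k)\mapsto(\omega_k',\omega_k,-\sigma_k). \tag{A.3}
$$
Consider the two indicators that these executions use the spare seed at $k$. By balance, their marginal laws do not depend on $\sigma_k$. Given $\sigma_k$, their joint law on $(00,01,10,11)$ is thus a fixed law plus $\sigma_kt\,(1,-1,-1,1)$, for a constant $t$.

For a bounded function $\varphi$ of the two seeds used at $k$, the difference from its expectation under fair signs is therefore
$$
t\,\mathbb E\big[\sigma_k\{\varphi(\omega_k,\omega_k)-\varphi(\omega_k,\omega_k')-\varphi(\omega_k',\omega_k)+\varphi(\omega_k',\omega_k')\}\big].
$$
The expression in braces is symmetric in $\omega_k$ and $\omega_k'$, so this vanishes by (A.3). The pair of seeds at $k$ thus has a fixed law given the past. The joint law of the two seed sequences is the same product measure in both models.

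**Step 3: With fair signs, the second moment is diagonal in the Walsh basis.**

Generate $(\omega_k,\omega_k')$ by drawing two independent uniforms and ordering them with a fair sign $\varepsilon_k$. Given $\xi$ and these uniforms, expand $X=\sum_T\hat X_T\chi_T(\varepsilon)$, where $\chi_T(\varepsilon)=\prod_{k\in T}\varepsilon_k$. Then
$$
X^A=\sum_T\hat X_T\chi_T(\varepsilon)(-1)^{|T\cap A|}.
$$
Let $g_T$ be the value of $P+B$ when every $X^A$, including $X=X^\emptyset$, is replaced by $(-1)^{|T\cap A|}$. It depends only on the labels and signs, which are now independent of the seeds. By orthogonality,
$$
\mathbb E\operatorname{Var}(G\mid\mathcal F)\le\mathbb E(P+B)^2=\sum_T\mathbb E\hat X_T^2\;\mathbb Eg_T^2. \tag{A.4}
$$
Put $\kappa(T)=\sum_{k\in T}\kappa_k$. Given $(\xi,\omega)$, the $D_k$ are independent with means $-\Delta_kX$. Their conditional variances have expectations $\|\Delta_kX\|^2$. Hence
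$$
\sum_T\kappa(T)^2\,\mathbb E\hat X_T^2=\tfrac14\mathbb E\Big(\sum_k\kappa_kD_k\Big)^2=\tfrac14\Big(\mathcal Q+\sum_k\kappa_k^2\|\Delta_kX\|^2\Big)\le\tfrac12\mathcal Q. \tag{A.5}
$$

**Step 4: $\|g_T\|\le C\kappa(T)$.**

Give each block variable the value $(-1)^{|T\cap\text{block}|}$. Define
$$
\Psi_j=\sum_{\tau=\pm1}\tau\,\Phi(c_1c_2,c_3c_4),
$$
where $c_i$ is the block with label $(j,i)$ and sign $\tau$. Define $\Psi_j'$ in the same way, using only draws with $\kappa_k<2^j$. Both are bounded by $8$ in absolute value, and $\Psi_0'=0$. Let $N_j$ count the draws of $T$ at level $j$.

By Lemma A.1, the value of $R_j^+-R_j^-$ is $\Psi_j-2\Psi_{j+1}'+e_j$, where $e_j=0$ unless $N_j+N_{j+1}\ge3$. In all cases $|e_j|\le28+24=52$. The value of $P$ is $2^Ju$, where $u=-2\sum\sigma_k$ and the sum is over the draws of $T$ at level $J$. Summing by parts,
$$
g_T=\sum_{j=0}^J2^j(\Psi_j-\Psi_j')+\sum_{j<J}2^je_j+2^J(u-\Psi_J).
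$$

In the first sum, term $j$ vanishes unless $2^j=\kappa_k$ for some $k\in T$. This sum is thus at most $16\kappa(T)$ in absolute value.

For the second, $N_j+N_{j+1}$ is a sum of independent indicators with mean at most $\kappa(T)2^{-j}$. Its probability of being at least three is at most the cube of this mean. Therefore
$$
\Big\|\sum_j2^je_j\Big\|\le52\sum_{j\ge0}2^j\min\{1,(\kappa(T)2^{-j})^{3/2}\}\le312\,\kappa(T).
$$

Finally, $u=\Psi_J$ if $N_J\le1$, and otherwise $|u-\Psi_J|\le6N_J$. Moreover,
$$
\mathbb E[N_J^2\mathbf 1\{N_J\ge2\}]\le2\,\mathbb E[N_J(N_J-1)]\le\tfrac12\kappa(T)^24^{-J}.
$$
So the last term has norm at most $5\kappa(T)$.

Combining these bounds with (A.2), (A.4) and (A.5) proves (2.6). ∎

### A.2 State-dependent speeds

The operator $L=\sum_k\Delta_k$ has spectrum in $\{0,\dots,n\}$. A function has *degree at most $d$* if it lies in the sum of the eigenspaces with eigenvalue at most $d$. Equivalently, each of its Efron–Stein components, given $\xi$, involves at most $d$ seeds.

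**Lemma A.2 (Degree bound).** *Let $M=\sum_kh_k\Delta_k$, where $|h_k|\le1$ and $h_k$ depends only on $\xi,\omega_1,\dots,\omega_{k-1}$. Then $M$ is self-adjoint, $|\langle Mg,g\rangle|\le\langle Lg,g\rangle$ for all $g$, and $\|Mg\|\le d\|g\|$ whenever $g$ has degree at most $d$.*

*Proof.* Multiplication by $h_k$ commutes with $\Delta_k$, which gives the first two claims. We prove the third by induction on $d$, for all $n$ and all choices of $\xi$. If $d=0$, then $Mg=0$.

Otherwise, write $g=\mathbb E[g\mid\xi]+\sum_lg_l$ as a sum of martingale differences. Here $g_l$ depends on $\xi,\omega_1,\dots,\omega_l$ and satisfies $\mathbb E_lg_l=0$. We have
$$
Mg_l=h_lg_l+\sum_{k<l}h_k\Delta_kg_l .
$$
None of these coefficients depends on $\omega_l$ or on later seeds. So $Mg_l$ is again a martingale difference at time $l$, and the functions $Mg_l$ are orthogonal.

Every component of $g_l$ involves seed $l$. If we regard $\omega_l$ as part of $\xi$, then $g_l$ has degree at most $d-1$ in the earlier seeds. By induction, $\|Mg_l\|\le\|g_l\|+(d-1)\|g_l\|$. Squaring and summing over $l$ completes the proof. ∎

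*Proof of Theorem 3.2.* By Theorem 2.3, it suffices to bound $\kappa^2\|LX\|^2$. If $K=1$, part (a) follows from (2.2), so for that part assume $K>1$. Write
$$
v_k=\bar v(1+\rho h_k),\qquad \bar v=\frac\kappa2\Big(1+\frac1K\Big),\qquad \rho=\frac{K-1}{K+1}.
$$
Then $\sum_kv_k\Delta_k=\bar v(L+\rho M)$, with $M$ as in Lemma A.2. Subtracting $\mathbb E[X\mid\xi]$ from $X$ changes no $\Delta_kX$. We may therefore work on the orthogonal complement of $\ker L$. This space is preserved by $M$, and on it $1\le L\le n$.

**Step 1: Bounds on $M$ that are independent of $n$.**

For $\frac12\le\alpha<1$, put $\nu(\alpha)=\|L^{\alpha-1}ML^{-\alpha}\|$. Lemma A.2 gives $\nu(\frac12)\le1$.

Let $\Pi_i$ project onto the eigenvalues in $[2^i,2^{i+1})$. The degree bound and self-adjointness give $\|\Pi_iM\Pi_j\|\le2^{\min(i,j)+1}$. Block $(i,j)$ of $L^{\alpha-1}ML^{-\alpha}$ therefore has norm at most $2\cdot2^{-(1-\alpha)(i-j)}$ when $i\ge j$, and at most $2\cdot2^{-\alpha(j-i)}$ when $i<j$. By Schur's test,
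$$
\nu(\alpha)\le\frac2{1-2^{\alpha-1}}+\frac2{2^\alpha-1}\le\frac7{1-\alpha}. \tag{A.6}
$$
Imaginary powers of $L$ are unitary, so $\nu$ is log-convex by the three-lines theorem. Since $\nu(\frac34)\le28$,
$$
\nu(\alpha)\le28^{4(\alpha-1/2)}\qquad\text{for }\tfrac12\le\alpha\le\tfrac34. \tag{A.7}
$$

**Step 2: Proof of (a).**

Suppose $\rho\nu(\alpha)<1$. We have
$$
L^{\alpha-1}(L+\rho M)=(I+\rho L^{\alpha-1}ML^{-\alpha})L^\alpha,\qquad \|L^{\alpha-1}\|\le1.
$$
Together with (2.2), these give $\bar v(1-\rho\nu(\alpha))\|L^\alpha X\|\le2\sqrt V$. Since $\|LX\|\le n^{1-\alpha}\|L^\alpha X\|$ and $\kappa\le2\bar v$,
$$
\kappa^2\|LX\|^2\le\frac{16\,n^{2(1-\alpha)}}{(1-\rho\nu(\alpha))^2}\,V .
$$

First take $\alpha=\frac12+\frac1{14K}$. By (A.7), $\nu(\alpha)\le e^{1/K}$. As $\rho\le e^{-2/K}$, we get $1-\rho\nu(\alpha)\ge1/(2K)$. This gives the exponent $1-1/(7K)$.

If $14(K-1)<1$, we may instead take $\alpha=1-14\rho\ge\frac12$. By (A.6), $\rho\nu(\alpha)\le\frac12$. This gives the exponent $28\rho\le14(K-1)$.

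**Step 3: Proof of (b).**

For $I\subseteq[n]$, write $\mathcal L_I=\sum_{k\in I}v_k\Delta_k$ and $L_I=\sum_{k\in I}\Delta_k$. As in (2.2), $\|\mathcal L_IX\|\le2\sqrt{V^*}$.

Let $(I_r)$ and $(I_r')$ each be a family of disjoint sets. Any signed sum of the $\mathcal L_{I_r}X$ has norm at most $4\sqrt{V^*}$. Averaging over random signs gives $\sum_r\|\mathcal L_{I_r}X\|^2\le16V^*$. By (2.3), $\sum_r\|L_{I_r'}X\|^2\le\|LX\|^2$. Hence
$$
\sum_r\langle\mathcal L_{I_r}X,L_{I_r'}X\rangle\le4\sqrt{V^*}\,\|LX\|. \tag{A.8}
$$
For $k\le l$, multiplication by $v_k$ commutes with both $\Delta_k$ and $\Delta_l$, so
$$
\langle v_k\Delta_kX,\Delta_lX\rangle=\mathbb E[v_k(\Delta_k\Delta_lX)^2]\ge\frac\kappa K\|\Delta_k\Delta_lX\|^2 .
$$
The pairs $k<l$ split into $\lceil\log_2n\rceil$ families of rectangles $I_r\times I_r'$. Each family consists of the left and right halves of the dyadic intervals of one length. The diagonal pairs form one more family. Applying (A.8) to each family and using (2.3),
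$$
\frac\kappa K\|LX\|^2\le(1+2\lceil\log_2n\rceil)\,4\sqrt{V^*}\,\|LX\| .
$$
This proves (b). ∎

### A.3 A Gaussian lower-bound lemma

From now on, coin outcomes are written as $\pm1$, there is no $\xi$, and $p=1/2$. Call a coin *live* if it is $\operatorname{Ber}(p)$. The other coins are $\operatorname{Ber}(1/2)$, so the sequence $x$ of outcomes is uniform. For an output $f(x)$, with $x^k$ denoting $x$ with coin $k$ reversed, (2.1) becomes
$$
U_\pm f(x)=\pm2\sum_{k\text{ live},\;x_k=\mp1}\big(f(x^k)-f(x)\big). \tag{A.9}
$$

Both lower bounds use a random program of the following form. The first $N$ coins are always live, where $n\le3N$, and $S$ is their sum. The rule that decides which other coins are live may be random. The output is
$$
f=(\theta S+Z)\,\mathbf 1\{|S|\le w\},\qquad w=5\sqrt{N\log N}. \tag{A.10}
$$
Here $\theta\sim\mathcal N(0,1/N)$ is independent of everything else. Given the rule, $Z$ is a centered Gaussian field with covariance $\Sigma$.

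**Lemma A.3.** *Suppose that $\mathbb EZ(x)^2\le C$ for each $x$, and that $\mathbb E(U_\pm Z)^2\le C$ when $x$ is also averaged. Let $Q$ be the set of the estimator's queries that satisfy $|S|\le w$. Suppose that, with probability at least $1/4$,*
$$
\Big(\sum_{x\in Q}\lambda_xS(x)\Big)^2\le\eta N^2\sum_{x,x'\in Q}\lambda_x\lambda_{x'}\Sigma(x,x')\qquad\text{for all }\lambda\in\mathbb R^Q, \tag{A.11}
$$
*where $1/N\le\eta\le c$. Then on some program of this form with nonconstant output, the mean squared error is at least $(c/\eta)(V+\operatorname{Var}X)$.*

*Proof.* By Hoeffding's inequality, $\mathbb P(|S|>w)\le2N^{-12}$. The part of $\theta S+Z$ removed by the indicator thus has second moment $O(N^{-11})$. The operators (A.9) have norm $O(N)$, and $\operatorname{Var}(U_\pm S)=4N$. It follows that $\mathbb E[V+\operatorname{Var}X]\le C$, where the expectation is over programs.

The derivative to be estimated is $\mu\theta+\mu'$, where
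$$
\mu=2\,\mathbb E[S^2\mathbf 1\{|S|\le w\}]\ge N .
$$
The quantity $\mu'$ is the average over $x$ of $U_+(Z\mathbf 1\{|S|\le w\})$, so $\mathbb E\mu'^2\le C$.

Condition on the rule and on the estimator's internal randomness. Queries with $|S|>w$ then reveal nothing. Each query, and the decision to stop, is a function of earlier answers. The posterior of $\theta$ is therefore the Gaussian posterior for the realized set $Q$, treated as fixed. Its variance is
$$
\min_\lambda\Big\{\frac1N\Big(1-\sum_x\lambda_xS(x)\Big)^2+\lambda^{\mathsf T}\Sigma\lambda\Big\}.
$$
Under (A.11), this is at least $(N+\eta N^2)^{-1}\ge(2\eta N^2)^{-1}$.

Any estimate of $\mu\theta$ thus has root mean squared error at least $(8\eta)^{-1/2}$ under the prior. For the derivative, the corresponding bound is $(8\eta)^{-1/2}-C\ge c\eta^{-1/2}$. Comparing its square with $\mathbb E[V+\operatorname{Var}X]$ shows that the claimed inequality holds with positive prior probability. The output is almost surely nonconstant. ∎

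### A.4 The logarithmic lower bound

*Proof of Theorem 3.3.* Take $N=n$. All coins are live, so a nonconstant output has $V>0$ by (2.2).

**Step 1: The noise.**

Let $\mathcal T$ be the set of powers of two in $[n^{3/4},n]$, and let $s=|\mathcal T|\ge\frac14\log_2n-1$. Take independent centered Gaussian fields $Z_t$ with covariance $(1-1/t)^{d(x,x')}$, where $d$ is Hamming distance. Set
$$
Z=s^{-1/2}\sum_{t\in\mathcal T}\frac tnZ_t .
$$
The Walsh coefficients of $Z_t$ are independent. Their variances are the probabilities of a random set $T$ that contains each coordinate independently with probability $1/(2t)$. Since $\|U_\pm\chi_T\|\le4|T|$,
$$
\mathbb E(U_\pm Z_t)^2\le16\,\mathbb E|T|^2\le16(n/t)^2 .
$$
The moment assumptions of Lemma A.3 follow. By Markov's inequality, $|Q|\le2m$ with probability at least $1/2$. We prove (A.11) for every nonempty set $Q$ of this size.

**Step 2: Most scales are far from the edge lengths of $Q$.**

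Take a minimum spanning tree of $Q$, with edge lengths $\ell_e$. Put
$$
\phi(t)=\sum_e\min\{\ell_e/t,\;t/\ell_e\},\qquad \epsilon=32m/s .
$$
For $c$ small enough, $\epsilon\le1/3$. For each edge,
$$
\sum_{t\in\mathcal T}\min\{\ell_e/t,\;t/\ell_e\}^\epsilon\le\frac2{1-2^{-\epsilon}}\le\frac4\epsilon .
$$
By subadditivity of $u\mapsto u^\epsilon$, the average of $\phi(t)^\epsilon$ over $\mathcal T$ is at most $8m/(\epsilon s)=1/4$. At least half of the scales therefore satisfy
$$
\phi(t)\le2^{-1/\epsilon}\le\tfrac18. \tag{A.12}
$$

**Step 3: The noise at such a scale masks $S$.**

Fix $t$ satisfying (A.12). Delete the edges longer than $t$, and call the remaining components *clusters*. In each cluster $A$, choose a root $r^A$, and let $W_A$ be the set of coordinates that vary on $A$. With $W=\bigcup_AW_A$,
$$
|W|\le\sum_A|W_A|\le t\phi(t)\le t/8 .
$$

Let $\Gamma$ contain each coordinate independently with probability $1/t$. Partition $Q$ into *cells* according to the restriction to $\Gamma$. Two points share a cell with probability $(1-1/t)^{d(x,x')}$. Writing $\lambda(E)=\sum_{x\in E}\lambda_x$, we obtain
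$$
\mathcal V_t:=\operatorname{Var}\sum_x\lambda_xZ_t(x)=\mathbb E_\Gamma\sum_{\text{cells }E}\lambda(E)^2 .
$$

Say that $A$ is *isolated* if $\Gamma\setminus W$ distinguishes $r^A$ from every other root. For $A'\ne A$, let $e(A')$ be the deleted edge through which the tree path from $r^A$ enters $A'$. These edges are distinct for distinct $A'$. Minimality of the tree gives
$$
D:=d(r^A,r^{A'})\ge\ell_{e(A')}>t .
$$
The two roots differ in at least $D/2$ coordinates outside $W$. They remain undistinguished with probability at most $e^{-D/(2t)}\le t/D$. Summing over $A'$, we find that $A$ is isolated with probability at least $1-\phi(t)\ge7/8$.

Isolation is independent of $\Gamma\cap W$. The latter is empty with probability at least $7/8$, and equals any given singleton in $W$ with probability at least $7/(8t)$.

Suppose $A$ is isolated. If $\Gamma\cap W$ is empty, then $A$ is a cell. If $\Gamma\cap W=\{i\}$ with $i\in W_A$, then $A_i=\{x\in A:x_i\ne r_i^A\}$ is a cell. Therefore
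$$
\mathcal V_t\ge\frac12\sum_A\Big(\lambda(A)^2+\frac1t\sum_{i\in W_A}\lambda(A_i)^2\Big).
$$
On the other hand,
$$
\sum_x\lambda_xS(x)=\sum_A\Big(S(r^A)\lambda(A)-2\sum_{i\in W_A}r_i^A\,\lambda(A_i)\Big).
$$
Since $|S(r^A)|\le w$, the Cauchy–Schwarz inequality gives
$$
\Big(\sum_x\lambda_xS(x)\Big)^2\le2\big(2mw^2+4t^2\phi(t)\big)\,\mathcal V_t. \tag{A.13}
$$

**Step 4: Summing over scales.**

We have $\lambda^{\mathsf T}\Sigma\lambda=s^{-1}\sum_t(t/n)^2\mathcal V_t$. Applying (A.13) to the scales that satisfy (A.12) proves (A.11) with any $\eta$ that is at least
$$
4\big(2mw^2n^{-3/2}+4\cdot2^{-s/(32m)}\big).
$$
We may thus take $\eta=Cn^{-1/(128m)}$. This is small enough for Lemma A.3 when $m\le c\log n$. ∎

### A.5 The polynomial lower bound

*Proof of Theorem 3.4.* Let $d=\lfloor\sqrt{n/2}\rfloor$ and $N=d^2$. For small $c$, the hypothesis on $m$ forces $n$ to be large.

**Step 1: The program.**

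The program draws $N$ live coins $y$, followed by $d$ blocks $z_1,\dots,z_d$ of $d$ coins each. Any remaining coins are fair and unused.

Choose a uniform set $\Gamma\subseteq[N]$ of size $d$ and a uniform function from $\{\pm1\}^\Gamma$ to $[d]$. Write $H(y)$ for the value of this function on the restriction of $y$. Block $H(y)$ is live, and the other blocks are not. The pair $(\Gamma,H)$ is the rule of Lemma A.3.

Let $g_1,\dots,g_N$ and the table entries $\psi_b(z)$, for $b\in[d]$ and $z\in\{\pm1\}^d$, be independent standard Gaussians. In (A.10), take
$$
Z=\frac1{\sqrt N}\sum_ig_iy_i+\frac{Z'}{\sqrt d},\qquad Z'=2\sum_b\psi_b(z_b)-\psi_{H(y)}(z_{H(y)}). \tag{A.14}
$$

**Step 2: The unpruned derivatives of the noise are small.**

We have $\mathbb EZ(x)^2\le5$. The linear part of $Z$ contributes $O(1)$ to $\mathbb E(U_\pm Z)^2$. It remains to treat $Z'$.

Write $b=H(y)$ and $b_j=H(y^j)$. Reversing $y_j$ leaves $Z'$ unchanged if $j\notin\Gamma$. If $j\in\Gamma$, it changes $Z'$ by
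$$
\psi_b(z_b)-\psi_{b_j}(z_{b_j}).
$$
Reversing coin $i$ of the live block changes $Z'$ by $\psi_b(z_b^i)-\psi_b(z_b)$. The common term has opposite signs in the two cases.

Let $I_1$ and $I_2$ be the sets of coordinates equal to $-1$ in $y_\Gamma$ and in $z_b$, respectively. Then
$$
\tfrac12U_+Z'=(|I_1|-|I_2|)\,\psi_b(z_b)-\sum_{j\in I_1}\psi_{b_j}(z_{b_j})+\sum_{i\in I_2}\psi_b(z_b^i).
$$
The sizes $|I_1|$ and $|I_2|$ are independent $\operatorname{Bin}(d,\frac12)$ variables, so the first term has second moment $d/2$. Given $y$ and $\Gamma$, the $b_j$ for $j\in\Gamma$ are independent and uniform. The second term therefore has second moment at most $d+d^2/d=2d$. The third has second moment at most $d$.

Thus $\mathbb E(U_+Z')^2\le Cd$, and the same argument applies to $U_-$. The moment assumptions of Lemma A.3 hold.

**Step 3: Queries with equal hash values differ in few coordinates.**

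Stop the estimator after $m'=\lceil2m\rceil$ queries. With probability at least $1/2$, it has already finished.

Given $\Gamma$ and the Gaussian variables, each new restriction $y_\Gamma$ receives a fresh uniform hash value. Except with probability $m'^2/d$, any two queries with the same hash value therefore agree on $\Gamma$.

Let $W\subseteq[N]$ be the set of coordinates in which some two queries with the same hash value differ. Outside the exceptional event, $W\cap\Gamma=\emptyset$.

Now fix $\theta$, the other Gaussian variables, and the estimator's internal randomness. These are independent of $\Gamma$. By (A.14), everything the estimator observes is determined by its sequence of hash values. So $W$ belongs to a list of at most $d^{m'}$ sets that does not depend on $\Gamma$. A fixed set $W$ misses $\Gamma$ with probability at most
$$
(1-|W|/N)^d\le e^{-|W|/d}.
$$
A union bound shows that, except with further probability $d^{-m'}$,
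$$
|W|\le2m'd\log d. \tag{A.15}
$$
Hence, with probability at least $1/4$, the estimator finishes within $m'$ queries and (A.15) holds.

**Step 4: On these queries, the noise can imitate $S$.**

For $(y,z)\in Q$, the sum of the coordinates of $y$ outside $W$ depends only on the hash value. We can therefore write
$$
S(y)=\sum_{i\in W}y_i+u_{H(y)},\qquad |u_b|\le w+|W|.
$$
We now choose values for the coefficients $(g,\psi)$ that make (A.14) equal to $S$ on $Q$.

Set $g_i=\sqrt N$ for $i\in W$. Pair each hash value $b$ that occurs in $Q$ with a distinct block $b'$ that does not. This is possible because $d\ge2m'$. Set $\psi_b=-\sqrt d\,u_b$ at every entry of table $b$ read by a query in $Q$. Likewise, set $\psi_{b'}=\sqrt d\,u_b$ at every such entry of table $b'$. Set all other coefficients to zero.

On $Q$, the sum $\sum_b\psi_b(z_b)$ then vanishes, and the last term of (A.14) contributes $u_{H(y)}$. So $Z=S$ on $Q$. The squared Euclidean norm of the chosen coefficients is at most
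$$
N|W|+2dm'^2(w+|W|)^2\le Cd^3m^4(\log d)^2 .
$$
The field $Z$ is linear in independent standard Gaussian coefficients. By the Cauchy–Schwarz inequality, (A.11) therefore holds with $\eta N^2$ equal to this bound. Since $N^2=d^4$, we may take
$$
\eta=\frac{Cm^4(\log n)^2}{\sqrt n}.
$$
This is small enough for Lemma A.3 when $m\le cn^{1/8}/\sqrt{\log n}$, and the theorem follows. ∎
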